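# How Small Can an Arbitrary Subset Be? A Sharp Barrier for Covariance Matrices of I.I.D. Random Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $M$ i.i.d. vectors $a_i\in\mathbb R^m$, and let $\Lambda$ be the least eigenvalue of $\sum_{i\in\Omega}a_ia_i^T$, minimized over all subsets $\Omega$ of size $\kappa M$. For Gaussian vectors, Liu, Wang and Balzano bounded $\Lambda$ from below by nearly its population value, which is about $\frac\pi6\kappa^3M$ for small $\kappa$. Their theorem reaches fractions $\kappa$ of order $(\frac mM\log\frac Mm)^{1/6}$. We determine how far this can be improved.

Suppose that $m\to\infty$, $\kappa\to0$ and $m\log(1/\kappa)/(\kappa M)\to c\in(0,\infty)$. For **every** isotropic distribution, we prove that $\Lambda\le(\Theta(c)+o(1))\frac\pi6\kappa^3M$ with high probability, where $\Theta(c)<1$ is explicit. Gaussian vectors attain equality. As $m$ and $M/m$ grow, the Gaussian inequality therefore has a sharp threshold at an explicit multiple of $\frac mM\log\frac Mm$, and no isotropic distribution lowers it. We also prove a finite-sample bound that forces a polynomial loss in $\kappa$ when the subset size is a bounded multiple of a large enough dimension $m$.

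## 1 Introduction

When a subset of a sample is chosen after looking at the data, a guarantee on its covariance matrix has to cover every subset that might be chosen. This situation arises in subspace clustering [8], in erasure-robust frames [4], and in solvers for corrupted linear systems [6, 14]. For $a_1,\dots,a_M\in\mathbb R^m$ and an integer $1\le k\le M$, the relevant quantities are
$$
\Lambda:=\min_{\Omega\subseteq[M],\ |\Omega|\ge k}\lambda_{\min}\Big(\sum_{i\in\Omega}a_ia_i^T\Big),\qquad \kappa:=\frac kM .
$$
Our starting point is the following result of Liu, Wang and Balzano.

**Fact 1** ([8, Theorem 1]). *Let the $a_i$ be i.i.d. standard Gaussian vectors and let $\eta\in(0,1/2)$. Put $\mu=\mathbb E[g^2\mathbf 1\{|g|\le z\}]$, where $g\sim\mathcal N(0,1)$ and $\mathbb P(|g|\le z)=(1-\eta)\kappa$. Then*
$$
\Lambda\ge(1-\eta)^2\mu M \tag{1}
$$
*outside an event of probability at most $2\big(1+\frac{22}{\eta\sqrt\mu}\big)^m\big(e^{-\eta^2k/2}+e^{-c_1\eta^2\mu^2M}\big)+2e^{-2M}$, where $c_1>0$ is absolute.*

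As $\kappa\to0$, the right side of (1) is $(1+o(1))(1-\eta)^5\frac\pi6\kappa^3M$. The probability bound is informative down to $\kappa$ of order $(\frac mM\log\frac Mm)^{1/6}$ [8, Appendix A.2]. The same paper extends the inequality to sub-Gaussian vectors. This raises two questions. At which $\kappa$ does (1) actually fail? Can a well-chosen distribution keep the same guarantee for smaller $\kappa$?

### 1.1 Our contributions

First, we prove a finite-sample barrier for i.i.d. vectors with $\mathbb E\|a_i\|^2\le m$ (Theorem 1). For $m\ge8$ and $\kappa\le1/2$, it shows that $\Lambda$ can have order $\kappa^3M$ only if $k\gtrsim m\log(1/\kappa)$. The distribution may be discrete or heavy-tailed, and it may depend on $m$, $k$ and $M$.

Second, we find the exact constant in this barrier for isotropic distributions, when $m\to\infty$, $\kappa\to0$ and $k$ is proportional to $m\log(1/\kappa)$ (Theorem 2). This is our main result.

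Finally, we prove a matching inequality for Gaussian vectors (Theorem 3). The Gaussian law is thus asymptotically optimal among isotropic laws throughout this regime. We also obtain the threshold for (1), including its leading constant (Corollary 1).

### 1.2 Related Work

**Erasure-robust frames.** Fickus and Mixon [4] initiated the study of frames whose large subframes are all well conditioned. Wang [17] showed that Gaussian frames have this property whenever $\kappa$ and $k/m>1$ are fixed. The constant $\pi/6$ appears in the fixed-direction estimates of Han and Xu [7]. For square submatrices, $k=m$, the exponential rate of $\Lambda$ was found in [13] and extended beyond Gaussian entries in [18].

**Quantile methods.** The closest result is that of Haddock, Needell, Rebrova and Swartworth [6, Proposition 1]. Under sub-Gaussian and bounded-density assumptions, they show that $\Lambda\gtrsim\kappa^3M$ once $k\gtrsim m\log(e/\kappa)$. The sufficiency of this order is therefore known. To our knowledge, its necessity and the limiting constant were not, even for Gaussian vectors.

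In connection with a question of Steinerberger [14], Colbrook and Stepaniants [3] present a proof that the Gaussian value is optimal among matrices with rows of equal norm, for fixed $\kappa$ and $m,M/m\to\infty$. In that limit, the sampling effect studied here vanishes.

**Spread measures and planting.** Our proofs adapt ideas from the spread lemma [2, 5]. The last step in the proof of Theorem 1 follows its planting proof by Mossel, Niles-Weed, Sun and Zadik [10], which builds on [1]. Lemma 1 is in the spirit of the information-theoretic proofs of Rao [12] and Tao [15]. Those arguments lose a constant factor, which we avoid by using the VC dimension of slabs. We also use a pigeonhole step modeled on the pinning arguments of [9, 11].

**Notation.** We write $P$ for the law of $a_i$ and $\varphi_s$ for the $\mathcal N(0,s^2)$ density. A *slab* is a set $\{a:|a^Tx|\le t\}$ or the empty set. We put $H(u)=u\log u-u+1$, and $I(\cdot\,;\cdot)$ denotes mutual information. Point processes are counted with multiplicity.

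## 2 Main Results

### 2.1 Barriers for Every Distribution

We begin with the finite-sample bound.

**Theorem 1.** *For each $\epsilon\in(0,1/2]$ there is a constant $C_\epsilon$ with the following property. Let $a_1,\dots,a_M\in\mathbb R^m$ be i.i.d. with $\mathbb E\|a_i\|^2\le m$. Suppose that $m\ge4/\epsilon$, $\kappa\le1/2$, and $k\le(1-\epsilon)rm$ for an integer $r\ge2$. Then, with probability at least $1-2e^{-k/4}$,*
$$
\Lambda\le C_\epsilon\,\kappa^{3+\frac2{r-1}}M .
$$

The proof is in Appendix A.1. For example, if $k=1.9m$ and $m\ge 80$, no such distribution gives more than order $\kappa^5M$. Taking $\epsilon=1/2$ and $r=\lceil2k/m\rceil$ gives, for $k\ge m\ge8$ and $\kappa\le1/2$,
$$
\Lambda\le C\kappa^3M\exp\Big(-\frac{m\log(1/\kappa)}k\Big). \tag{2}
$$
For $k<m$ we have $\Lambda=0$.

To state the exact constant, define for $\theta\ge0$
$$
A=A(\theta):=\int_0^1e^{\theta(1-v^2)}dv,\qquad
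\rho(\theta):=\frac{\theta A'-A+1}{A},\qquad
\Theta(\rho(\theta)):=\frac{3(A-A')}{A^3}.
$$
By Lemma 2 in Appendix C, this defines a continuous, strictly decreasing function $\Theta:[0,\infty)\to(0,1]$, with
$$
\Theta(c)=1-\sqrt{48c/5}+O(c)\quad(c\to0),\qquad
\Theta(c)\sim\tfrac6\pi e^{-2c-3}\quad(c\to\infty). \tag{3}
$$

**Theorem 2.** *Consider a sequence of triples $(m,k,M)$ with*
$$
m\to\infty,\qquad\kappa\to0,\qquad\frac{m\log(1/\kappa)}k\to c\in(0,\infty). \tag{4}
$$
*For each triple, let $a_1,\dots,a_M$ be i.i.d. from any law with $\mathbb E\,a_ia_i^T\preceq I_m$. Then, for every $\zeta>0$,*
$$
\mathbb P\Big(\Lambda\le(\Theta(c)+\zeta)\,\frac\pi6\kappa^3M\Big)\to1 .
$$

The proof is in Appendix A.2. Two comments are in order.

- Heuristically, there are about $\kappa^{-m}\approx e^{ck}$ distinguishable directions at resolution $\kappa$. For Gaussian vectors, a given direction falls below its population value by the factor $\Theta(c)$ with probability about $e^{-ck}$. Theorem 2 says that no isotropic law avoids this loss, however strongly it correlates different directions.
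- The theorem covers every isotropic law in the sub-Gaussian extension [8, Theorem 3]. It also covers sampling with replacement from any tight frame, scaled to be isotropic.

### 2.2 Tightness for Gaussian Vectors

**Theorem 3.** *Let the $a_i$ be i.i.d. standard Gaussian vectors, and let $m\le k\le M$, $c>0$ and $\zeta\in(0,1)$. Then*
$$
\Lambda\ge(1-\zeta)^2\,\Theta(c)\,\frac\pi6\kappa^3M
$$
*with probability at least*
$$
1-\bigg(\frac{13\sqrt{\log(e/\kappa)}}{\zeta\kappa\sqrt{\Theta(c)}}\bigg)^me^{-ck}-e^{-k}.
$$

The proof, in Appendix A.3, refines the net argument of [8]. Together, the three theorems answer both questions from the introduction.

**Corollary 1.**

*(i) Under (4), standard Gaussian vectors satisfy $\Lambda/(\frac\pi6\kappa^3M)\to\Theta(c)$ in probability.*

*(ii) Let $m\to\infty$ and $M/m\to\infty$. Fix $\eta\in(0,1/2)$, define $c_\eta$ by $\Theta(c_\eta)=(1-\eta)^5$, and put*
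$$
\kappa^\star:=\frac1{c_\eta}\cdot\frac mM\log\frac Mm .
$$
*If $\liminf\kappa/\kappa^\star>1$, standard Gaussian vectors satisfy (1) with probability tending to one. If $\limsup\kappa/\kappa^\star<1$, then (1), with the same Gaussian value of $\mu$, fails with probability tending to one for i.i.d. vectors from any laws with $\mathbb E\,a_ia_i^T\preceq I_m$.*

**Example 1.** For $M=10^6m$ and $\eta=0.2$, the value listed in [8, Example 1] is $\kappa=0.05$. Take $\theta=1/2$, so that $c=\rho(\theta)\approx0.0633$ and $\Theta(c)\approx0.439$. With $\zeta=0.1$, Theorem 3 gives (1) at $\kappa=0.0005$, with failure probability at most $2e^{-17m}$.

**Tightness of the exponent in Theorem 1.** Let $m\to\infty$, $\kappa\to0$ and $k/m\to\beta\in(1,\infty)$. Apply Theorem 3 with $c=t\log(1/\kappa)$ for any fixed $t>1/(\beta-1)$. By (3), Gaussian vectors satisfy $\Lambda\ge\kappa^{3+2/(\beta-1)+o(1)}M$ with high probability. Letting $\beta$ increase to $r$ shows that $2/(r-1)$ cannot be replaced by a larger number depending only on $r$.

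## 3 Proof Outline

We need a direction $x$ whose slab contains unusually many sample points. For a general law $P$, the slabs of uniformly random directions may overlap heavily. We therefore build $x$ from auxiliary random vectors, which we call *anchors*.

**Anchored directions.** Fix an integer $1\le d\le m$ and a width $s>0$. For a list $\xi=((b_1,y_1),\dots,(b_j,y_j))$ in $\mathbb R^m\times\mathbb R$, define the probability density
$$
p(x\mid\xi)\ \propto\ e^{-d\|x\|^2/2}\prod_{i\le j}\varphi_s(y_i-b_i^Tx).
$$
This is the law of $x\sim\mathcal N(0,I_m/d)$ conditioned on the observations $b_i^Tx+sg_i=y_i$, where the $g_i$ are independent standard normals. It is Gaussian, with covariance $\Sigma_\xi=(dI_m+s^{-2}\sum_ib_ib_i^T)^{-1}$. Denote its mean by $\bar x_\xi$, and put
$$
\sigma_\xi(a):=(s^2+a^T\Sigma_\xi a)^{1/2}.
$$
This quantity does not involve the $y_i$, and it can only decrease when the list is extended. Bayes' rule gives
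$$
p(x\mid\xi,(a,y))=p(x\mid\xi)\,\frac{\varphi_s(y-a^Tx)}{\varphi_{\sigma_\xi(a)}(y-a^T\bar x_\xi)}. \tag{5}
$$
On any subspace orthogonal to all the $b_i$, the projection of $x$ is $\mathcal N(0,I/d)$ and is independent of the complementary projection. Hence
$$
j\le m-d\quad\Longrightarrow\quad\|x\|^2\text{ stochastically dominates }\chi^2_d/d. \tag{6}
$$

**Removing planted points.** We plant extra points in the slab of $x$, and then draw a second direction $x'$ from the posterior. The slab of $x'$ is just as crowded. The next lemma shows that almost all of its points belong to the original sample. Its hypothesis is that, on every set, planting costs less relative entropy than the anchors supply.

**Lemma 1.** *Let $x,b_1,\dots,b_n$ be random vectors in $\mathbb R^m$. Assume that the $b_i$ are i.i.d. with law $P$ and all have the same conditional law $Q_x$ given $x$. For each $x$, let $S_x$ be a slab with $P(S_x)\le p<1$, and let $h_x:\mathbb R^m\to[0,h_*]$ vanish outside $S_x$, both depending measurably on $x$. Suppose that $n\le m\le\lambda p$ and that, for some $\delta\in(0,1)$ and almost every $x$,*
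$$
\lambda H(1+h_x(a))\,P(da)\le(1-\delta)\,n\log(1/p)\,Q_x(da). \tag{7}
$$
*Then there are point processes $D_0,D_1$ and a vector $x'$ with the law of $x$ such that:*

1. *$D_0$ is Poisson with intensity $\lambda P$.*
2. *Given $x'$, the process $D_0+D_1$ is Poisson with intensity $\lambda(1+h_{x'})P$.*
3. *$\mathbb E\,D_1(S_{x'})\le Cm^{1/4}(\lambda p)^{3/4}$, where $C$ depends only on $h_*$ and $\delta$.*

The proof is in Appendix B. For Theorem 2 we use $n=(1-o(1))m$ anchors and $p\asymp\kappa$, so that $n\log(1/p)=(c+o(1))k$. We then show that, unless $P$ is so degenerate that the theorem is immediate, this budget buys at least as many points in each part of the slab as it does for Gaussian vectors.

## 4 Conclusions and Limitations

In high dimension, the exponent $1/6$ in the admissible subset fraction of [8] can be raised to $1$. The logarithm cannot be removed, and no isotropic law improves the Gaussian constant in Corollary 1. Since i.i.d. sequences are geometrically mixing, the barrier also limits any guarantee for the mixing class of [8, Theorem 4].

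Our proofs use independent sampling, and they do not decide whether deterministic frames can avoid the logarithm. Theorem 2 is asymptotic and needs $m\to\infty$. When $k/m$ stays bounded, the exponents in Theorems 1 and 3 match only as $k/m$ approaches an integer from below.

# Appendices

## A Proofs for Section 2

### A.1 Proof of Theorem 1

We may assume that $k\ge m$ and that $r$ is the least integer with $k\le(1-\epsilon)rm$. Then $r\ge2$ and $rm\le4k$. Let $K\ge6/\sqrt\epsilon$ be a large constant, depending only on $\epsilon$ and chosen below.

Suppose first that $\kappa>1/K$. Some coordinate of $a_i$ has second moment at most $1$. By Chebyshev's and Hoeffding's inequalities, this coordinate has absolute value at most $2$ for at least $M/2$ samples, with probability at least $1-e^{-M/8}$. Then $\Lambda\le4k\le4K^4\kappa^{3+2/(r-1)}M$, as required.

Now let $\kappa\le1/K$, and set
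$$
d=\lceil\epsilon m/4\rceil,\qquad j=m-d,\qquad N=rj,\qquad s=K\kappa^{r/(r-1)}\le1 .
$$
Since $j\ge(1-\epsilon/2)m$, we have $N-k\ge\epsilon N/2$. Also $N\le4k\le M$.

**Step 1: A nearly singular tuple.** Let $P'$ be $P$ conditioned on $\|a\|^2\le2m$, so that $P'\le2P$. Let $\xi$ consist of $j$ i.i.d. anchors from $P'$, with all $y_i=0$, and draw $x\sim p(\cdot\mid\xi)$. Write $p_i$ for the marginal density of $x$ when $i$ anchors are used.

Given $x$, draw $r$ independent lists from the conditional law of $\xi$. Together they form a tuple of $N$ vectors. Each vector $b$ in the tuple has $\mathbb E(b^Tx)^2\le s^2$, because $b_i^T\Sigma_\xi b_i\le s^2$.

Consider the event $\mathcal E$ on which
$$
\max_{0\le i\le j}p_i(x)\le8m\,p_j(x),\qquad\|x\|^2\ge c_0,\qquad\sum_b(b^Tx)^2\le4s^2N .
$$
By Markov's inequality and (6), the three conditions fail with probabilities at most $1/8$, $1/8$ and $1/4$, for a suitable absolute $c_0>0$. So $\mathbb P(\mathcal E)\ge1/2$.

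Let $f$ be the density, with respect to $P^{\otimes N}$, of the tuple conditioned on $\mathcal E$. Almost every tuple drawn from $f$ satisfies
$$
\lambda_{\min}\Big(\sum_bbb^T\Big)\le4s^2N/c_0 . \tag{8}
$$

**Step 2: The marginals of $f$.** For every list $\xi$ and every anchor $b$, we have $\sigma_\xi(b)^2\le1+2m/d\le9/\epsilon$. All means $\bar x_\xi$ vanish here. By (5), adding one anchor therefore multiplies $p(x\mid\xi)$ by at most $3/(s\sqrt\epsilon)$.

Put $W=6/(s\sqrt\epsilon)$. Given $x$, any $\ell$ anchors of one list then have density at most $W^\ell p_{j-\ell}(x)/p_j(x)$ with respect to $P^{\otimes\ell}$. This is at most $8mW^\ell$ under the first condition of $\mathcal E$.

Now take any $\ell$ coordinates of the whole tuple. Some list contains $\ell_1\ge\ell/r$ of them. Apply the preceding bound to the other lists, and then integrate over $x$. The chosen list is unconditionally i.i.d. with law $P'$. Hence the marginal of $f$ on these coordinates is at most
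$$
2\cdot2^{\ell_1}(8m)^{r-1}W^{\ell-\ell_1}\le64^NW^{\ell(1-1/r)}, \tag{9}
$$
where we used $8m\le16j\le16^j$.

**Step 3: Planting and resampling.** This step follows [10]. Choose a uniform injection $\iota:[N]\to[M]$. Form $\tilde a$ by replacing the entries of the sample at $\iota$ with an independent tuple drawn from $f$. The density of $\tilde a$ with respect to $P^{\otimes M}$ is $Z(a)=\mathbb E_\iota f(a_\iota)$.

Given $\tilde a$, independently draw an injection $\iota'$ with probability proportional to $f(\tilde a_{\iota'})$. The triple $(\tilde a,\iota,\iota')$ has density $f(a_\iota)f(a_{\iota'})/Z(a)$ with respect to $P^{\otimes M}$ and two uniform injections. Moreover, $\mathbb P(Z(\tilde a)<e^{-k})\le e^{-k}$.

The images of two independent uniform injections share exactly $\ell$ indices with probability at most $\binom N\ell(N/M)^\ell\le2^N(4\kappa)^\ell$. For such a pair, (9) bounds the integral of $f(a_\iota)f(a_{\iota'})$. Therefore
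$$
\mathbb P\big(|\operatorname{im}\iota\cap\operatorname{im}\iota'|>N-k\big)
\le e^{-k}+e^k\,128^N\sum_{\ell\ge\epsilon N/2}\big(4\kappa W^{1-1/r}\big)^\ell .
$$
Here $4\kappa W^{1-1/r}\le4(6/(K\sqrt\epsilon))^{1/2}$. For $K$ large in terms of $\epsilon$, the right side is thus at most $2e^{-k}$.

Outside this event, $\tilde a_{\iota'}$ contains at least $k$ entries of the original sample, and it satisfies (8). Hence $\Lambda\le16K^2c_0^{-1}k\kappa^{2r/(r-1)}$. ∎

### A.2 Proof of Theorem 2

Note that (4) gives $m=o(k)$. Fix $\theta>0$ and $\epsilon\in(0,1)$ with $(1+\epsilon)\rho(\theta)<c$. By continuity, it suffices to prove the theorem with $(1+\epsilon)^2\Theta(\rho(\theta))$ in place of $\Theta(c)$. Set
$$
\gamma=(1+\epsilon)\sqrt{\frac\pi2}\,\frac\kappa A,\qquad
d=\lceil m\sqrt\kappa+\sqrt m\rceil,\qquad
\omega=\min\{d^{1/4},\kappa^{-1/8}\},\qquad s=\frac\kappa\omega .
$$
Then $d\to\infty$, $d=o(m)$ and $s=o(\gamma)$. For $|v|\le1$, put
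$$
u_0(v)=e^{\theta(1-v^2)},\qquad q(v)=\frac{H(u_0(v))}{2A\rho(\theta)} .
$$
Extended by zero, $q$ is a continuous probability density. Both $u_0$ and $q$ are even and decrease in $|v|$.

Constants below may depend on fixed parameters, but not on $(m,k,M,P)$. Inequalities are asserted for all sufficiently late terms of the sequence.

**Step 1: Degenerate laws.** Let $t^2=\frac\pi6\Theta(c)$. Suppose some unit vector $x$ has $P(|a^Tx|\le t\kappa)\ge2\kappa$. With probability at least $1-e^{-k/4}$, this slab contains $k$ samples, and then $\Lambda\le t^2\kappa^3M$. We may therefore assume that
$$
P\big(|a^Tx|\le t\kappa\|x\|\big)<2\kappa\quad\text{for all }x\ne0 . \tag{10}
$$

Let $\xi$ be any list of length at most $m-d$, and draw $x\sim\mathcal N(0,\Sigma_\xi)$. For a fixed $a$, take a $(d-1)$-dimensional subspace orthogonal to $a$ and to the anchors. The projection of $x$ onto it is independent of $a^Tx$, and has norm at least $1/2$ with probability at least $1/2$. Thus $|a^Tx|\le t\kappa\|x\|$ has probability at least a constant times $\kappa/(\sigma_\xi(a)+\kappa)$.

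Averaging over $a$ and using (10) gives a constant $K$ such that
$$
\int\frac{P(da)}{\sigma_\xi(a)+\kappa}\le K,\qquad\text{and hence}\qquad
\int\frac{P(da)}{\sigma_\xi(a)}\le K(1+\omega). \tag{11}
$$

**Step 2: Choosing the anchors.** Under $\mathbb P_j$, let $\xi$ consist of $j$ i.i.d. pairs $(b_i,\gamma v_i)$, with $b_i\sim P$ independent of $v_i\sim q$. Draw $x\sim p(\cdot\mid\xi)$, and call its marginal density $p_j$.

The sequence $U_j=\mathbb E_j\int\sigma_\xi^{-1}dP$ is nondecreasing. By (11) and the pigeonhole principle, some $j$ with $m-d-\sqrt d\le j<m-d$ satisfies
$$
U_{j+1}-U_j=O(\omega/\sqrt d)=o(1). \tag{12}
$$
Fix this $j$. Through Step 4, probabilities and expectations refer to $\mathbb P_j$ unless stated otherwise.

Let $B$ have rows $b_i^T$, let $y=(\gamma v_i)_{i\le j}$, and put $\Gamma=s^2I_j+BB^T/d$. Gaussian conditioning gives $\bar x_\xi=d^{-1}B^T\Gamma^{-1}y$ and $\Sigma_\xi=d^{-1}I_m-d^{-2}B^T\Gamma^{-1}B$. Since the $y_i$ are independent and centered,
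$$
\mathbb E\big[\|\bar x_\xi\|^2\mid B\big]\le\frac{\gamma^2}d\operatorname{tr}\Gamma^{-1},\qquad
\operatorname{tr}\Sigma_\xi=\frac{m-j}d+\frac{s^2}d\operatorname{tr}\Gamma^{-1}.
$$
The entry $(\Gamma^{-1})_{ii}$ is the reciprocal of the variance of the $i$th observation given the others. It therefore equals $\sigma_{\xi\setminus i}(b_i)^{-2}$. By (11) and $\sigma\ge s$, its mean is $O(\omega^2/\kappa)$.

Since $m\kappa\omega^2/d\le\kappa^{1/4}$, we obtain
$$
\mathbb E\|\bar x_\xi\|^2\to0,\qquad
\int\sigma_\xi^2\,dP\le s^2+\operatorname{tr}\Sigma_\xi\to1\ \text{ in probability}. \tag{13}
$$

**Step 3: The projections are locally flat.** Fix $R>1$ and an interval $J\subseteq[-1,1]$. Let $F(\sigma,v)$ be a fixed nonnegative continuous function multiplied by the indicator of $[1/R,R]\times J$. Define
$$
X_F=\frac{\sqrt{2\pi}}\gamma\int F\Big(\sigma_\xi(a),\frac{a^Tx}\gamma\Big)P(da),\qquad
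Y_F=\iint\frac{F(\sigma_\xi(a),v)}{\sigma_\xi(a)}\,dv\,P(da).
$$
We claim that
$$
\mathbb E|X_F-Y_F|\to0 . \tag{14}
$$

Let $\tilde F(\sigma,\cdot)=F(\sigma,\cdot)*\varphi_{s/\gamma}$. When $\sigma_\xi(a)\ge1/R$, the density of $a^Tx$ given $\xi$ is at most $R$. Hence
$$
\mathbb E|X_F-X_{\tilde F}|\le C\sup_\sigma\|F(\sigma,\cdot)-\tilde F(\sigma,\cdot)\|_{L^1}\to0 .
$$
It remains to treat
$$
X_{\tilde F}=\sqrt{2\pi}\iint F(\sigma_\xi(a),v)\,\varphi_s(\gamma v-a^Tx)\,dv\,P(da).
$$
Given $\xi$, the kernel has mean $\varphi_{\sigma_\xi(a)}(\gamma v-a^T\bar x_\xi)$. Using $1-e^{-z}\le z$ and $\mathbb E\,aa^T\preceq I_m$, we get
$$
0\le Y_F-\mathbb E[X_{\tilde F}\mid\xi]\le C(\gamma^2+\|\bar x_\xi\|^2).
$$

The mean of a product of two kernels is the joint density of two noisy observations, along $a$ and $a'$. This density is at most $(2\pi\,\sigma_\xi(a')\,\sigma_{\xi,a'}(a))^{-1}$, where $\xi,a'$ denotes the list extended by $a'$. Thus
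$$
\mathbb E[X_{\tilde F}^2\mid\xi]\le Y_F^2+C\iint\Big(\frac1{\sigma_{\xi,a'}(a)}-\frac1{\sigma_\xi(a)}\Big)P(da)P(da').
$$
Since $Y_F$ is bounded, the last two displays give
$$
\mathbb E(X_{\tilde F}-Y_F)^2\le C\big(U_{j+1}-U_j+\gamma^2+\mathbb E\|\bar x_\xi\|^2\big).
$$
This tends to zero by (12) and (13), which proves (14).

We will use (14) as follows. If $z$ is a constant and $Y_F\ge z$ with probability tending to one, then Jensen's inequality gives
$$
\mathbb E\big(z-\mathbb E[X_F\mid x]\big)_+\to0 . \tag{15}
$$

**Step 4: The planted intensity.** Fix a small $\delta>0$. Put $J_0=[-1+\delta,1-\delta]$, and write $v=a^Tx/\gamma$. Define
$$
S_x=\{a:v\in J_0\},\qquad G_\xi=\{a:1/R\le\sigma_\xi(a)\le R\}.
$$
By (11) and (13), we can fix $R$ so that, with probability tending to one,
$$
P(G_\xi)\ge1-\delta,\qquad\int\sigma_\xi\,dP\le1+\delta . \tag{16}
$$

*The conditional law of an anchor.* By (5), the law of $(x,b_{j+1})$ under $\mathbb P_{j+1}$ is $p_j(x)w_x(a)\,dx\,P(da)$, where
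$$
w_x(a)=\mathbb E\bigg[\int q(z)\frac{\varphi_s(\gamma z-a^Tx)}{\varphi_{\sigma_\xi(a)}(\gamma z-a^T\bar x_\xi)}\,dz\ \bigg|\ x\bigg].
$$
By exchangeability, each of the $j+1$ anchors has conditional law
$$
Q_x=\frac{w_xP}{Z(x)},\qquad Z(x):=\int w_x\,dP=\frac{p_{j+1}(x)}{p_j(x)} .
$$
We have $1/\varphi_\sigma\ge\sqrt{2\pi}\,\sigma$ everywhere, and $q*\varphi_{s/\gamma}\ge(1-\delta)q$ on $J_0$. Consequently,
$$
w_x(a)\ge(1-\delta)\frac{\sqrt{2\pi}}\gamma\,q(v)\,\mathbf 1_{S_x}(a)\,\mathbb E[\sigma_\xi(a)\mathbf 1_{G_\xi}(a)\mid x]. \tag{17}
$$

Integrate (17) over $a$, and take $F=\sigma q(v)$ on $[1/R,R]\times J_0$. Under (16), $Y_F\ge(1-\delta)^2$. So (15) gives $\mathbb E(1-Z)_+\le3\delta+o(1)$. Since $\mathbb EZ=1$ and $Z$ does not depend on $\delta$, it follows that
$$
\int|p_{j+1}-p_j|=\mathbb E|Z-1|\to0 . \tag{18}
$$

*The cost of planting.* Define $u(\sigma,v)\ge1$ by $H(u(\sigma,v))=\sigma H(u_0(v))$, and set
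$$
h_x(a)=\mathbf 1_{S_x}(a)\,\mathbb E\big[(u(\sigma_\xi(a),v)-1)\mathbf 1_{G_\xi}(a)\mid x\big].
$$
This function is bounded by $u(R,0)$. Use the convexity of $H$, the bound (17), and the identity $M\gamma/\sqrt{2\pi}=(1+\epsilon)k/(2A)$. They give
$$
M\,H(1+h_x(a))\le\frac{(1+\epsilon)\rho(\theta)k}{1-\delta}\,w_x(a). \tag{19}
$$

*The number of points obtained.* By Lemma 3, $\sigma\mapsto u(\sigma,v)/\sigma$ is convex and is at least $u_0(v)\min\{1,1/\sigma\}$. Apply Jensen's inequality to $P$ conditioned on $G_\xi$. Under (16), this gives
$$
\int_{G_\xi}\frac{u(\sigma_\xi(a),z)}{\sigma_\xi(a)}P(da)\ge\frac{(1-\delta)^2}{1+\delta}\,u_0(z)\ge(1-3\delta)u_0(z)\qquad(|z|\le1).
$$

Partition $J_0$ into finitely many intervals $J$ of positive length at most $\delta$. Put $\nu_J=\int_Ju_0\big/\int_{J_0}u_0$, and note that $\int_{J_0}u_0\ge2A(1-\delta)$. For $F=u$ on $[1/R,R]\times J$, the definition of $h_x$ gives
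$$
M\int_{\{v\in J\}}(1+h_x)\,dP\ge\frac{(1+\epsilon)k}{2A}\,\mathbb E[X_F\mid x].
$$
By (15), with probability tending to one,
$$
M\int_{\{v\in J\}}(1+h_x)\,dP\ge(1-5\delta)(1+\epsilon)k\nu_J\quad\text{for every }J. \tag{20}
$$

**Step 5: Conclusion.** By (11), $\mathbb E\,P(S_x)\le C\kappa$. Fix a large $L$. Call $x$ *good* if (20) holds and
$$
Z(x)\le1+\delta,\qquad\|x\|\ge1-\delta,\qquad P(S_x)\le L\kappa .
$$
By (6) and (18), $x$ is good with probability at least $1-C/L-o(1)$, under both $\mathbb P_j$ and $\mathbb P_{j+1}$. For all other $x$, redefine $S_x=\emptyset$ and $h_x=0$.

Apply Lemma 1 under $\mathbb P_{j+1}$, with $n=j+1$, $p=L\kappa$ and $\lambda=(1-\delta)M$. Here $n\log(1/p)=(c+o(1))k$. For good $x$ we have $w_xP\le(1+\delta)Q_x$. Since $(1+\epsilon)\rho(\theta)<c$, inequality (19) implies (7) when $\delta$ is small. The lemma gives $\mathbb E\,D_1(S_{x'})=O(m^{1/4}k^{3/4})=o(k)$.

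Suppose that $x'$ is good. The number of points of $D_0+D_1$ with $a^Tx'/\gamma\in J$ is then Poisson. By (20), its mean is at least $(1+\epsilon/2)k\nu_J$ when $\delta$ is small. Hence, with probability at least $1-C/L-o(1)$, the vector $x'$ is good and $D_0$ alone has at least $\lceil k\nu_J\rceil$ such points for every $J$.

Select that many points for each $J$, which gives at least $k$ in total. Testing their covariance matrix on $x'/\|x'\|$ bounds its least eigenvalue by
$$
\frac{\gamma^2}{(1-\delta)^2}\sum_J\lceil k\nu_J\rceil\sup_{z\in J}z^2
\le\frac{\gamma^2k}{(1-\delta)^2}\Big(\frac{A-A'}A+2\delta+o(1)\Big).
$$
Here we used that $(A-A')/A$ is the mean of $z^2$ under the density proportional to $u_0$, and that restriction to $J_0$ lowers this mean. By the choice of $\gamma$,
$$
\gamma^2k\,\frac{A-A'}A=(1+\epsilon)^2\,\Theta(\rho(\theta))\,\frac\pi6\kappa^3M .
$$

Finally, $D_0$ has the law of the first $N_0$ terms of an i.i.d. sequence from $P$, where $N_0$ is an independent Poisson variable of mean $(1-\delta)M$. Since $\mathbb P(N_0\le M)\to1$, the bound applies to $\Lambda$. Taking $\delta$ small and then letting $L\to\infty$ completes the proof. ∎

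### A.3 Proof of Theorem 3

Choose $\theta$ with $\rho(\theta)=c$, and set
$$
\gamma=\sqrt{\frac\pi2}\,\frac\kappa A,\qquad\psi(v)=(1-v^2)_+,\qquad
T=\gamma^2k\Big(1-\frac{A'}A\Big)=\Theta(c)\frac\pi6\kappa^3M .
$$
Fix a unit vector $x$ and write $g_i=a_i^Tx$. Every $\Omega$ of size $k$ satisfies
$$
\sum_{i\in\Omega}g_i^2\ge\gamma^2\Big(k-\sum_{i\le M}\psi(g_i/\gamma)\Big).
$$
Bounding the normal density by $1/\sqrt{2\pi}$ gives $\mathbb Ee^{\theta\psi(g_i/\gamma)}\le1+\kappa(A-1)/A$. Chernoff's inequality then yields
$$
\mathbb P\Big(\min_{|\Omega|=k}\sum_{i\in\Omega}g_i^2\le T\Big)
\le\exp\Big(-\theta k\frac{A'}A+k\frac{A-1}A\Big)=e^{-ck}. \tag{21}
$$

A standard Gaussian $k\times m$ matrix has norm above $\sqrt k+\sqrt m+t$ with probability at most $e^{-t^2/2}$ [16, Section 7.3]. Take $t=2\sqrt{k\log(e/\kappa)}$ and use $\binom Mk\le(e/\kappa)^k$. With probability at least $1-e^{-k}$, every matrix formed from $k$ of the samples has norm at most $V:=4\sqrt{k\log(e/\kappa)}$.

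The unit sphere has a net of radius $\zeta\sqrt T/V$ whose size is at most
$$
\Big(1+\frac{2V}{\zeta\sqrt T}\Big)^m\le\bigg(\frac{13\sqrt{\log(e/\kappa)}}{\zeta\kappa\sqrt{\Theta(c)}}\bigg)^m
$$
[16, Corollary 4.2.13]. Apply (21) at each point of the net. The triangle inequality then gives $\sqrt\Lambda\ge(1-\zeta)\sqrt T$ with the stated probability. ∎

### A.4 Proof of Corollary 1

Suppose that $\kappa\to0$ and $m\log(1/\kappa)/k\to c\in[0,\infty)$. Apply Theorem 3 with any fixed $c'>c$ and $\zeta>0$. The failure probability is at most $e^{(c-c'+o(1))k}+e^{-k}\to0$. So $\Lambda\ge(\Theta(c)-o(1))\frac\pi6\kappa^3M$ with high probability. Together with Theorem 2, this proves (i).

For (ii), the function $\kappa\mapsto m\log(1/\kappa)/(\kappa M)$ is decreasing, and its value at $t\kappa^\star$ tends to $c_\eta/t$ for fixed $t>0$. Pass to a subsequence on which $\kappa$ converges and $m\log(1/\kappa)/k\to c\in[0,\infty]$.

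If $\kappa$ has a positive limit, Fact 1 gives (1). Otherwise, the right side of (1) is $(\Theta(c_\eta)+o(1))\frac\pi6\kappa^3M$. When $\liminf\kappa/\kappa^\star>1$, we have $c<c_\eta$, and the first paragraph gives (1). When $\limsup\kappa/\kappa^\star<1$, we have $c>c_\eta$. Then (1) fails by Theorem 2 if $c<\infty$, and by (2) if $c=\infty$. ∎

## B Proof of Lemma 1

We use two standard facts. The first is the Donsker–Varadhan inequality, $\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu f-\log\mathbb E_{\nu_0}e^f$.

The second is that a Poisson process $D$ on $\mathbb R^m$ with finite intensity $\nu$ satisfies, for every bounded $f\ge0$,
$$
\mathbb E\sup_{S\text{ slab}}\Big|\int_Sf\,d(D-\nu)\Big|\le C\|f\|_\infty\sqrt{m\,\nu(f>0)} . \tag{22}
$$
Indeed, for $N$ i.i.d. points and a class of VC dimension $V$, the expected maximal deviation of the counts is at most $C\sqrt{VN}$ [16, Theorem 8.3.23]. Slabs are intersections of two half-spaces, so $V=O(m)$. Conditioning on the Poisson number of points gives (22) when $f$ is an indicator. The general case follows from $f=\int_0^{\|f\|_\infty}\mathbf 1\{f>t\}\,dt$.

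**The coupling.** Given $(x,b_1,\dots,b_n)$, draw independent Poisson processes $D_0$ and $D_1$ with intensities $\lambda P$ and $\lambda h_xP$. Put $D=D_0+D_1$. Using fresh randomness, draw $x'$ from the conditional law of $x$ given $D$. Then $(x',D)$ has the same law as $(x,D)$, which proves assertions 1 and 2.

For a set $S$, define
$$
\ell_x(S)=\int_S\log(1+h_x)\,dD-\lambda\int_Sh_x\,dP,\qquad
\mathcal C_x(S)=\lambda\int_SH(1+h_x)\,dP .
$$
Thus $\ell_x(S)$ is the log-likelihood ratio of the planted process on $S$. For fixed $S$, its mean given $x$ is $\mathcal C_x(S)$.

**An upper bound on $I(x;x')$.** Comparing with the Poisson law of intensity $\lambda P$ gives $I(x;D)\le\mathbb E\,\ell_x(\mathbb R^m)<\infty$. Since $x$ and $x'$ are independent given $D$,
$$
I(x;D)=I(x;x')+I(x;D\mid x').
$$

Given $x'$, the process $D$ has intensity $\lambda P$ outside $S_{x'}$. Therefore $\exp\ell_x(S_{x'}^c)$ has mean one when $x$ and $D$ are drawn independently from their conditional laws given $x'$. The Donsker–Varadhan inequality yields $I(x;D\mid x')\ge\mathbb E\,\ell_x(S_{x'}^c)$.

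Subtracting, and applying (22) conditionally on $x$, we obtain
$$
I(x;x')\le\mathbb E\,\ell_x(S_{x'})\le\mathbb E\,\mathcal C_x(S_{x'})+C\sqrt{m\lambda p}. \tag{23}
$$

**A lower bound on $I(x;x')$.** The anchors are independent of $x'$ given $x$. Hence $\tau:=\mathbb E\,Q_x(S_{x'})$ equals $\mathbb P(b_i\in S_{x'})$ for each $i$. The Donsker–Varadhan inequality with $f=\log(1/p)\mathbf 1\{b_i\in S_{x'}\}$ gives $I(b_i;x')\ge\tau\log(1/p)-\log2$.

By data processing and the independence of the anchors,
$$
I(x;x')\ge I(b_1,\dots,b_n;x')\ge\sum_iI(b_i;x')\ge\tau n\log(1/p)-n . \tag{24}
$$

**Combining the bounds.** By (7), $\mathbb E\,\mathcal C_x(S_{x'})\le(1-\delta)\tau n\log(1/p)$. Thus (23) and (24) give $\delta\tau n\log(1/p)\le n+C\sqrt{m\lambda p}$. Since $n\le\sqrt{m\lambda p}$, we conclude that
$$
\mathbb E\,\mathcal C_x(S_{x'})\le C\sqrt{m\lambda p}.
$$

On $[0,h_*]$ we have $h^2\le2(1+h_*)H(1+h)$. By (22) and the Cauchy–Schwarz inequality,
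$$
\mathbb E\,D_1(S_{x'})\le\lambda\,\mathbb E\int_{S_{x'}}h_x\,dP+C\sqrt{m\lambda p}
\le C\sqrt{\lambda p\;\mathbb E\,\mathcal C_x(S_{x'})}+C\sqrt{m\lambda p}.
$$
This is at most $Cm^{1/4}(\lambda p)^{3/4}$, which proves assertion 3. ∎

## C Auxiliary Lemmas

**Lemma 2.** *The function $\rho$ is an increasing bijection of $[0,\infty)$. The function $\Theta$ is continuous, strictly decreasing, and satisfies (3).*

*Proof.* The function $A$ is increasing and log-convex, with $A(0)=1$ and $0<A'<A$. Hence, for $\theta>0$,
$$
\rho'=\theta(\log A)''+\frac{A'}A\Big(1-\frac1A\Big)>0 .
$$
The same properties show that $3(1-A'/A)/A^2$ is strictly decreasing.

Integration by parts gives $A-A'=(A-1)/(2\theta)$. Therefore
$$
\rho=\theta-\frac32\Big(1-\frac1A\Big),\qquad\Theta(\rho)=\frac{3(A-1)}{2\theta A^3}.
$$
The remaining claims follow from $A=1+\frac23\theta+\frac4{15}\theta^2+O(\theta^3)$ at zero and $A\sim e^\theta\sqrt{\pi/(4\theta)}$ at infinity. ∎

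**Lemma 3.** *Let $u_0\ge1$, and for $\sigma>0$ define $u(\sigma)\ge1$ by $H(u(\sigma))=\sigma H(u_0)$. Then $u(\sigma)/\sigma$ is convex, decreasing, and at least $u_0\min\{1,1/\sigma\}$.*

*Proof.* If $u_0=1$, the function is $1/\sigma$. Otherwise $u$ is increasing, with $u'=H(u_0)/\log u$, and
$$
\frac d{d\sigma}\frac u\sigma=-H(u_0)^2\cdot\frac{u-1}{H(u)}\cdot\frac1{H(u)\log u}.
$$
Both fractions on the right are positive and decrease in $u$. For the first, this holds because $H$ is convex and $H(1)=0$. So the derivative is negative and increasing.

The lower bound follows from this monotonicity when $\sigma\le1$, and from $u(\sigma)\ge u_0$ when $\sigma\ge1$. ∎
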